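# Local Regularizer Parallelizes Non-convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

How a model generalizes depends on the path taken by its training algorithm, and the usual ways of training faster change that path. We show that a local regularizer can speed up training without changing it, and that no convexity is needed. Consider $T$ steps of SGD with step size $\alpha$ and an inverse polynomially small Gaussian perturbation. The losses are smooth, and their mean is bounded below and has a Lipschitz Hessian. For standard step sizes, our method samples the whole trajectory, up to inverse polynomial error in total variation, using $\widetilde O(T)$ gradients in $\widetilde O((\alpha T)^{7/8})$ parallel rounds. It therefore generalizes as SGD does on every data set. Picard iteration, the standard tool at this generality, needs order $\alpha T$ rounds. We also prove that no randomized algorithm with polynomially many gradients per round can improve the exponent $7/8$.

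## 1 Introduction

Deep models are trained by long chains of small gradient steps, and the chain affects the quality of the result. Replacing small batches by large ones can lower test accuracy (Keskar et al. 2017). Acceleration can make training exponentially unstable, even on convex losses (Attia and Koren 2021), which forfeits the generalization guarantee given by stability (Hardt, Recht, and Singer 2016).

Zhang et al. (2020) proposed the *local regularizer*, a penalty on the distance to a recent iterate. It is unbiased in that it leaves the objective unchanged. They argued that locally regularized SGD (LRSGD) can train faster than SGD at equal stability. However, they measure speed in outer iterations, each of which hides a serial inner loop. They also compare generalization through upper bounds, which grow exponentially in the product of the non-convexity and the summed step sizes. We pursue their goal in a stronger form: *on a general non-convex loss, how much faster can one train while producing the same distribution over models as SGD?*

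We determine the answer up to logarithmic factors for standard step sizes, counting both gradients and sequential rounds. It is attained by a parallel scheme that we call LRSGD-P. Around each center, a local regularizer convexifies the loss as far as the Hessian at the center allows. The inner loop then solves for many SGD steps at once. Strong negative curvature ruins this computation after a short time, but within about the same time it pushes SGD out of the neighborhood. The decrease of the loss limits how often this can happen.

Parallel computation across time steps is classical in numerical analysis (Lions, Maday, and Turinici 2001), and multigrid versions have been applied to training (Schroder 2017; Araújo, Krzysik, and De Sterck 2026). Gonzalez et al. (2025) analyze parallel Newton methods, with guarantees that deteriorate for expanding dynamics. Picard iteration applies to any $\ell$-smooth loss and takes $\widetilde O(\alpha\ell T)$ rounds; see Anari, Chewi, and Vuong (2024) and Zhou and Sugiyama (2025) for Langevin dynamics. We know of no earlier guarantee polynomially below $\alpha\ell T$ for general non-convex losses. Accelerated non-convex optimizers (Agarwal et al. 2017; Carmon et al. 2018; Jin, Netrapalli, and Jordan 2018) find a stationary point sooner than gradient descent, but follow a different path.

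Our results are as follows.

1. LRSGD-P reproduces the law of the SGD trajectory with nearly linear gradient work (Theorem 4.5). It inherits the test loss and stability of SGD (Corollary 4.7).
2. For standard step sizes, its number of rounds is optimal up to logarithms for every number of processors (Theorem 5.1 and Corollary 5.2).

With problem constants fixed and logarithms omitted, the numbers of rounds are:

| | Serial | Picard | LRSGD-P and lower bound |
|---|---|---|---|
| Gradient descent, constant $\alpha$ | $T$ | $T$ | $T^{7/8}$ |
| SGD, $\alpha\asymp T^{-1/2}$ | $T$ | $T^{1/2}$ | $T^{7/16}$ |

**Outline.** Section 2 sets up the problem. Section 3 divides an SGD run into a few windows of limited instability. Section 4 presents LRSGD-P and its guarantees, and Section 5 gives the lower bound. Complete proofs are in the supplemental material that follows the references.

## 2 Preliminaries

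Let $f_t=f(\cdot\,;x_t)$ be losses on $\mathbb R^d$. The $x_t$ are i.i.d. examples or mini-batches, drawn from a training set or from the population. Write $F=\mathbb E f_t$.

**Condition 2.1 (C2.1).** Every $f(\cdot\,;x)$ has an $\ell$-Lipschitz gradient. The Hessian of $F$ is $\rho$-Lipschitz in operator norm, and $F(w_0)-\inf F\le B$.

**Condition 2.2 (C2.2).** The noise $n_t=\nabla f_t-\nabla F$ satisfies, for all $u,u'$,
$$\mathbb E\|n_t(u)\|^2\le\sigma^2,\qquad \mathbb E\|n_t(u)-n_t(u')\|^2\le s^2\|u-u'\|^2 .$$

The second bound always holds with $s=\ell$, so we take $s\le\ell$. Gradient descent has $\sigma=s=0$. A function $H$ is *$\delta$-non-convex* if $H+\frac\delta2\|\cdot\|^2$ is convex. We make no such assumption on $F$ or $f$ beyond the trivial $\delta=\ell$.

**SGD.** For $\alpha\le1/(10\ell)$ and $t<T$, let
$$w_{t+1}=w_t-\alpha\nabla f_t(w_t)+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,r^2I/d),\tag{1}$$
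with independent $\zeta_t$. The perturbation $r>0$ can be as small as a rounding error, since costs grow only polylogarithmically in $1/r$.

**Parallel training.** A *call* returns the value and gradient of one sampled loss at one point. Samples may be queried repeatedly. A *round* is a batch of calls chosen before any of them is answered. As usual in oracle complexity, other computation is not counted.

We use the following quantities:
$$\Gamma=\alpha\ell T,\qquad \nu=\alpha^2\sigma^2+r^2,\qquad \Delta=B+\ell T\nu,$$
$$N=1+(\rho^2\Delta\,\alpha^3T^3)^{1/4}+256\,\alpha^2s^2T,\qquad m=\lfloor T/N\rfloor,\qquad R=\frac1{32\rho\alpha m}.$$
Sections 3 and 4 assume $N\le\Gamma$, the range in which we improve on Picard iteration. Then
$$m\ge0.9\,T/N,\qquad \alpha\ell m\ge0.9,\qquad 2\rho R\le\ell,\qquad \alpha s\sqrt m\le\tfrac1{16}.\tag{2}$$
For a point $c$, put $\delta_c=\max\{0,-\lambda_{\min}(\nabla^2F(c))\}$.

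## 3 Convergence and Instability of SGD

This section adapts known arguments to our notation.

### Convergence of SGD

**Lemma 3.1.** *Under C2.1 and C2.2,*
$$\mathbb E[F(w_{t+1})\mid w_t]\le F(w_t)-\tfrac\alpha2\|\nabla F(w_t)\|^2+\tfrac12\ell\nu .$$
*Hence $\alpha\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le2\Delta$, and $\Pr[\max_{t\le T}F(w_t)-\inf F>\Delta/p]\le p$ for $p>0$.*

**Definition 3.2 (Windows).** The first window starts at time $0$. A window that starts at the point $c$, its *center*, ends at the first iterate farther than $R$ from $c$, after $m$ steps, or at time $T$, whichever comes first. The next window starts there.

**Lemma 3.3.** *Under C2.1 and C2.2, the expected number of windows of (1) is $O(N)$.*

This is a form of the "improve or localize" principle of Jin, Netrapalli, and Jordan (2018). Fang, Lin, and Zhang (2019) also cut SGD at its exits from balls.

### Instability Ends a Window

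Near $c$, errors can grow by a factor of about $1+\alpha\delta_c$ per step. The reflection coupling of Jin et al. (2021) shows that this growth cannot last long. Let
$$n_c=2+\Big\lfloor\frac{2\log(1+16R\sqrt d/r)}{\alpha\delta_c}\Big\rfloor,$$
with $n_c=\infty$ if $\delta_c=0$.

**Lemma 3.4.** *Assume C2.1, C2.2 and $n_c\le m$. From any start, SGD stays within distance $2R$ of $c$ for $kn_c$ steps with probability at most $(2/3)^k$.*

## 4 Convergence and Generalization of LRSGD-P

### LRSGD-P: A Parallel Scheme

The outer loop adds to each loss the local regularizer
$$\Psi_c(w)=\int_0^{\|w-c\|}u\,\psi(u)\,du,\qquad \psi(u)=\min\{\ell,\ \rho\,(u-2R)_+\}.$$
The inner loop sweeps $K$ times over the same $m$ steps. A second, quadratic local regularizer keeps the query point of each step near its values in earlier sweeps.

**Definition 4.1 (LRSGD-P).** Given an integer $J\ge1$, set
$$L=\lceil\tfrac12\log_2(\Gamma/N)\rceil,\qquad \gamma=\frac1{100(L+1)2^L},\qquad K=J/\gamma,\qquad b=\lceil1/(\alpha\ell)\rceil .$$
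For $0\le j\le L$, set $\lambda_j=40\cdot2^{L-j}$ and $p_j=2^{j-L}/b$. A *$j$-block* is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with $i\in\mathbb Z$. LRSGD-P is Algorithm 2.

**Algorithm 1** Inner loop

Input: center $c$, and $f_t,\zeta_t$ for $0\le t<m$.

1. Put $h_t=f_t+\Psi_c$, and $y_t^k=c$ for $k\le0$.
2. Independently for each $t,j$, draw $\xi_{t,j}\sim\mathrm{Bernoulli}(p_j)$, and let $h_{t,j}$ be $\Psi_c$ plus the average of $b$ fresh losses. These are kept for all sweeps.
3. For $k=1,\dots,K$, set $z_0^k=c$, and for $t=0,\dots,m-1$ compute:
   - $a^k_{t,j}$, the mean of $y_t^{k'}$ over the $j$-block preceding the one that contains $k$;
   - $y_t^k=a^k_{t,-1}=\arg\min_y\ \|y-z_t^k\|^2+\sum_{j=0}^L\lambda_j\|y-a^k_{t,j}\|^2$;
   - $g_t^k=\nabla h_t(a^k_{t,L})+\sum_{j=0}^L\frac{\xi_{t,j}}{p_j}\big(\nabla h_{t,j}(a^k_{t,j-1})-\nabla h_{t,j}(a^k_{t,j})\big)$;
   - $z_{t+1}^k=z_t^k-\alpha g_t^k+\zeta_t$.
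4. Return $z_0^K,\dots,z_m^K$.

**Algorithm 2** LRSGD-P

Start with $v_0=w_0$ and $t_0=0$. While $t_0<T$:

1. Run Algorithm 1 with center $c=v_{t_0}$ on $(f_{t_0+t},\zeta_{t_0+t})_{t<m}$.
2. Let $i$ be the first index such that $\|z_i^K-c\|>R$ or $i=\min\{m,T-t_0\}$.
3. Set $v_{t_0+t}=z_t^K$ for $t\le i$, and increase $t_0$ by $i$.

Return $v_0,\dots,v_T$.

**Remark 4.2.** A convexifying penalty that vanishes on a ball was used by Carmon et al. (2018). The averaged anchors follow Katyusha (Allen-Zhu 2017), and their nesting follows Zhou, Xu, and Gu (2018). The random telescoping sum is of the type studied by Rhee and Glynn (2015). We run the sweeps in a diagonal pipeline, as Zhou and Sugiyama (2025) do for Picard iteration. Our analysis combines these tools by viewing all $K$ sweeps as one stochastic recursion in $t$.

### Analysis of LRSGD-P

**Lemma 4.3.** *Under C2.1, $F+\Psi_c$ is $4\ell$-smooth and $\delta$-non-convex on $\mathbb R^d$, where $\delta=\min\{\ell,\delta_c+2\rho R\}$.*

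**Lemma 4.4 (Convergence of the inner loop).** *Assume C2.1 and C2.2. Let $\bar w_0=c$ and $\bar w_{t+1}=\bar w_t-\alpha\nabla h_t(\bar w_t)+\zeta_t$. With $\delta$ as above and $\mu=\alpha\delta+\alpha^2s^2$, for every $t\le m$,*
$$\mathbb E\|z_t^K-\bar w_t\|^2\le\gamma^{-1}e^{9\mu t-J}\sum_{i<t}\mathbb E\|\bar w_i-c\|^2 .$$
*In expectation, Algorithm 1 uses $O(J(L+1)\sqrt{\Gamma/N})$ rounds and $O(J(L+1)^2m)$ calls.*

The algorithm never estimates $\delta_c$. Lemma 4.4 becomes useless once $\mu t$ is of order $J$, but by Lemma 3.4 the window has ended by then with high probability. This leads to the main result.

**Theorem 4.5 (LRSGD-P reproduces SGD).** *Assume C2.1, C2.2 and $N\le\Gamma$. For $\epsilon\in(0,1)$, put*
$$\Lambda=\log\Big(\frac{dT}\epsilon+\frac{\ell}{\rho r}+\frac{\Delta}{\ell r^2}\Big),$$
*and take $J=\lceil C\Lambda^2\rceil$ for a large absolute constant $C$. Then the laws of $(v_0,\dots,v_T)$ and $(w_0,\dots,w_T)$ are within $\epsilon$ in total variation. In expectation, LRSGD-P uses*
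$$O\big(\Lambda^3\sqrt{\Gamma N}\big)\ \text{rounds}\qquad\text{and}\qquad O\big(\Lambda^4T\big)\ \text{calls}.$$
*With at most $P$ calls per round, it uses $O(\Lambda^4T/P+\Lambda^3\sqrt{\Gamma N})$ rounds in expectation.*

**Remark 4.6.** The standard tuning of non-convex SGD (Ghadimi and Lan 2013) makes $\ell T\alpha^2\sigma^2=O(B)$. For small $r$ and large $T$, we then have
$$\sqrt{\Gamma N}\asymp\ell^{1/2}\rho^{1/4}B^{1/8}(\alpha T)^{7/8}.$$
Reaching gradient norm $\varepsilon$ takes $\alpha T\asymp B/\varepsilon^2$, which gives $\widetilde O(\ell^{1/2}\rho^{1/4}B\varepsilon^{-7/4})$ rounds. This is the rate of accelerated non-convex methods, obtained here along the trajectory of SGD itself.

**Corollary 4.7 (Generalization).** *Suppose the hypotheses of Theorem 4.5 hold for every training set, and $|f|\le M$. For every training set and test example $x$,*
$$|\mathbb Ef(v_T;x)-\mathbb Ef(w_T;x)|\le2M\epsilon .$$
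*The expected generalization gaps of LRSGD-P and SGD thus differ by at most $4M\epsilon$. So do their uniform stabilities in the sense of Hardt, Recht, and Singer (2016).*

This follows immediately from the total variation bound. It compares the actual performance of the two algorithms, so it remains informative when stability bounds are vacuous.

## 5 Optimality of LRSGD-P

We now show that no algorithm is substantially faster, even when all losses are equal. Put $N_0=(\rho^2B\alpha^3T^3)^{1/4}$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $T\ge2$, $\alpha\le1/(10\ell)$, $C\log T\le N_0\le\Gamma$ and $r\le T^{-C}\ell/\rho$. Consider a randomized algorithm with a fixed number of rounds and at most $P$ calls per round. Suppose its output is within $1/2$ of the trajectory (1) in total variation, for every loss $f_t\equiv F$ satisfying C2.1 in dimension $d\le PT^3$. Then its number of rounds is at least*
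$$C^{-1}\big(T/P+\sqrt{\Gamma N_0}\big).$$

The hard loss carries a small pulse along a quadratic chain hidden by random rotations. Alone, the pulse would diffuse through about $\sqrt\Gamma$ links. A slowly descending coordinate moves a patch of weak negative curvature along the chain, and the patch carries the pulse through $\sqrt{\Gamma N_0}$ links. The quadratic chain goes back to Nesterov (2004). The closest lower bounds concern the number of queries needed to find a stationary point (Zhou 2026; Zhang et al. 2026), and the latter also uses hidden rotations.

**Corollary 5.2.** *Under the parameter conditions of both theorems, suppose that $\ell T\nu=O(B)$ and $\alpha^2s^2T=O(N_0)$. Up to a factor $O(\Lambda^4)$, the optimal number of rounds for total variation error $1/2$ is*
$$T/P+\ell^{1/2}\rho^{1/4}B^{1/8}(\alpha T)^{7/8}.$$

For the upper bound, take $\epsilon=1/4$ and stop LRSGD-P at four times its expected round bound.

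**Remark 5.3.** Both additions to the usual smooth setting are needed. If $\rho$ is large enough that $N_0=\Gamma$, Theorem 5.1 gives $\Omega(\Gamma)$ rounds. If $r=0$, closeness in total variation requires the exact iterates of gradient descent, and these take $T$ rounds even on a quadratic (Section D).

## 6 Conclusion

A local regularizer can make non-convex training polynomially faster while preserving the distribution of the trained model, and $7/8$ is the optimal exponent. The result is theoretical: its constants are large, and we report no experiments. The inner loop stores $\widetilde O(m)$ vectors and performs $\widetilde O(mK)$ vector operations, mainly running averages and prefix sums, which our cost model does not count. When the noise terms dominate $N$, Theorem 4.5 still applies, but we do not claim that it is tight.

# Supplemental Material

## A Proofs for Section 3

**Proof of Lemma 3.1.** Smoothness gives
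$$\mathbb E[F(w_{t+1})\mid w_t]\le F(w_t)-(\alpha-\ell\alpha^2/2)\|\nabla F(w_t)\|^2+\ell\nu/2 .$$
The first claim follows using only $\alpha\ell\le1$, and the second follows by summation. The process $F(w_t)-\inf F+(T-t)\ell\nu/2$ is a nonnegative supermartingale with initial value at most $\Delta$. The maximal inequality gives the last claim. ∎

**Proof of Lemma 3.3.** The martingale $M_t=\sum_{i<t}(\zeta_i-\alpha n_i(w_i))$ has $\mathbb E\|M_T\|^2\le T\nu\le\Delta/\ell$. A window from $t$ to $t'$ that ends by leaving its ball satisfies
$$R^2\le2\alpha^2m\sum_{t\le i<t'}\|\nabla F(w_i)\|^2+2\|M_{t'}-M_t\|^2 .$$
Window endpoints are bounded stopping times, so the increments of $M$ over the windows are orthogonal. By Lemma 3.1 and (2), the expected number of such windows is at most
$$\frac{4\alpha m\Delta+2\Delta/\ell}{R^2}\le7\cdot32^2\rho^2\Delta(\alpha m)^3\le7\cdot32^2N .$$
There are at most $T/m+1=O(N)$ other windows. ∎

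**Proof of Lemma 3.4.** Put $A=I-\alpha\nabla^2F(c)$ and $q=\|A\|=1+\alpha\delta_c$, and choose a unit vector $e$ with $Ae=qe$. Run two copies of SGD from the same point. They share all randomness, except that the component of $\zeta_0$ along $e$ is negated in one copy. They have the same law. Their difference at time $1$ is $u_1=2\langle\zeta_0,e\rangle e$, and $\|u_1\|\ge r/(2\sqrt d)$ with probability at least $0.8$.

While both copies lie in the ball, their difference obeys
$$u_{t+1}=Au_t-\alpha d_t-\alpha d_t' .$$
Here $\|d_t\|\le2\rho R\|u_t\|$, while $d_t'$ has conditional mean zero and conditional second moment at most $s^2\|u_t\|^2$. Once either copy leaves, continue this recursion with $d_t=d'_t=0$. Then
$$q^{1-t}u_t-u_1=-\alpha q^{1-t}\sum_{i=1}^{t-1}A^{t-1-i}(d_i+d_i').$$

Condition on the first step, and let $X$ be the largest $L^2$ norm of the left side over $1\le t\le n_c$. Apply the triangle inequality to the $d_i$ and orthogonality to the $d_i'$. This gives
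$$X\le(2\rho R\alpha m+\alpha s\sqrt m)(\|u_1\|+X)\le\tfrac18(\|u_1\|+X),$$
so $X\le\|u_1\|/7$. By Chebyshev's inequality, with overall probability at least $0.8\cdot\frac{45}{49}>\frac23$,
$$\|u_{n_c}\|\ge q^{n_c-1}\frac r{4\sqrt d}>4R .$$
The last inequality uses $\log q\ge\alpha\delta_c/2$. On this event at least one copy has left the ball. Each copy therefore leaves within $n_c$ steps with probability at least $1/3$. The Markov property completes the proof. ∎

## B The Regularizer and the Inner Loop

**Proof of Lemma 4.3.** Let $u=\|w-c\|$. Then $\nabla\Psi_c(w)=\psi(u)(w-c)$. Off two spheres, $\nabla^2\Psi_c$ has eigenvalues $\psi(u)$ and $\psi(u)+u\psi'(u)$. Where $\psi'\ne0$, we have $u\psi'(u)\le\ell+2\rho R\le2\ell$. Thus $\psi(u)I\preceq\nabla^2\Psi_c\preceq3\ell I$.

By C2.1, $-\min\{\ell,\delta_c+\rho u\}I\preceq\nabla^2F(w)\preceq\ell I$. Adding gives $-\delta I\preceq\nabla^2(F+\Psi_c)\preceq4\ell I$. A line meets the two spheres in finitely many points, so these bounds integrate along every segment. ∎

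For the next lemma, fix a step $t$ and omit it from the notation. Let $\langle\!\langle X\rangle\!\rangle=\sum_{k=1}^Ke^{\gamma k}X^k$ denote a weighted sum over sweeps, and let
$$D_\varphi(a,y)=\varphi(a)-\varphi(y)-\langle\nabla\varphi(y),a-y\rangle .$$
The lemma is an inequality of the kind introduced by Zames and Falb (1968).

**Lemma B.1.** *Let $\varphi\ge0$ be convex and differentiable with $\varphi(w)=0$. For any inputs $z^1,\dots,z^K$,*
$$\big\langle\!\big\langle\,\langle\nabla\varphi(y),z-w\rangle\,\big\rangle\!\big\rangle\ \ge\ \mathcal D_\varphi-\frac{\varphi(c)}\gamma,\qquad \mathcal D_\varphi:=\Big\langle\!\Big\langle D_\varphi(w,y)+\sum_j\lambda_jD_\varphi(a_j,y)\Big\rangle\!\Big\rangle .$$

*Proof.* The definition of $y$ gives $z-w=(y-w)+\sum_j\lambda_j(y-a_j)$. With $\Phi=\langle\!\langle\varphi(y)\rangle\!\rangle$, the left side therefore equals
$$\mathcal D_\varphi+\Phi+\sum_j\lambda_j\big(\Phi-\langle\!\langle\varphi(a_j)\rangle\!\rangle\big).$$
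Each $y^{k'}$ enters $a_j^k$ with weight $2^{-j}$ for at most $2^j$ values of $k$, all with $k-k'<2^{j+1}$. Jensen's inequality gives
$$\langle\!\langle\varphi(a_j)\rangle\!\rangle\le e^{x_j}\big(\Phi+2^j\varphi(c)\big),\qquad x_j=\gamma2^{j+1}\le\tfrac1{50}.$$
Finally, $\sum_j\lambda_j(e^{x_j}-1)\le\frac54\sum_j\lambda_jx_j=1$ and $\sum_j\lambda_je^{x_j}2^j\le1/\gamma$. ∎

**Proof of Lemma 4.4.** *Accuracy.* Condition on all randomness attached to steps before $t$. This fixes $w=\bar w_t$, and it fixes $z_t^k,y_t^k,a_{t,j}^k$ for **every** $k$. Write $H=F+\Psi_c$ and
$$\mathcal Z_t=\langle\!\langle\|z-w\|^2\rangle\!\rangle,\qquad \mathcal Q=\Big\langle\!\Big\langle\|y-w\|^2+\sum_j\lambda_j\|a_j-y\|^2\Big\rangle\!\Big\rangle .$$
Apply Lemma B.1 to $\frac12\|\cdot-w\|^2$, and use $\langle y-w,z-w\rangle\le\frac14\|y-w\|^2+\|z-w\|^2$. This gives
$$\mathcal Q\le4\mathcal Z_t+2\|c-w\|^2/\gamma .\tag{3}$$

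Next let $\varphi(x)=D_H(x,w)+\frac\delta2\|x-w\|^2$. It is convex, nonnegative and $5\ell$-smooth, so $\|\nabla\varphi(a)-\nabla\varphi(y)\|^2\le10\ell D_\varphi(a,y)$. Hence
$$\|\nabla H(a)-\nabla H(y)\|^2\le20\ell D_\varphi(a,y)+2\delta\ell\|a-y\|^2 .\tag{4}$$

In each sweep, $z_{t+1}-\bar w_{t+1}=z-w-\alpha G$, where $G=g_t-\nabla h_t(w)$. The vector $G$ is a sum of $L+2$ independent terms, and its mean is $\nabla H(y)-\nabla H(w)$. By C2.2,
$$\begin{aligned}\mathbb E\|G\|^2\le{}&\|\nabla H(y)-\nabla H(w)\|^2+s^2\|a_L-w\|^2\\&+\sum_j2^{L-j}\Big(b\|\nabla H(a_{j-1})-\nabla H(a_j)\|^2+s^2\|a_{j-1}-a_j\|^2\Big).\end{aligned}$$
Any vectors $X_{-1},\dots,X_L$ satisfy
$$\sum_{j\ge0}2^{-j}\|X_{j-1}-X_j\|^2\le3\sum_{j\ge0}2^{-j}\|X_j-X_{-1}\|^2 .$$
Apply this with $a_{-1}=y$, followed by (4). Since $\alpha\ell\le0.1$ and $\alpha\ell b\le1.1$,
$$\begin{aligned}\alpha^2\mathbb E\|G\|^2\le{}&2\alpha D_\varphi(w,y)+(\alpha\delta+2\alpha^2s^2)\|y-w\|^2\\&+\sum_j2^{L-j}\Big(66\alpha D_\varphi(a_j,y)+(7\alpha\delta+5\alpha^2s^2)\|a_j-y\|^2\Big).\end{aligned}$$
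As $\lambda_j=40\cdot2^{L-j}$, summing over sweeps yields
$$\alpha^2\langle\!\langle\mathbb E\|G\|^2\rangle\!\rangle\le2\alpha\mathcal D_\varphi+(\alpha\delta+2\alpha^2s^2)\mathcal Q .\tag{5}$$

For the cross term, $\mathbb EG=\nabla\varphi(y)-\delta(y-w)$. Lemma B.1 gives
$$-2\alpha\big\langle\!\big\langle\langle\mathbb EG,z-w\rangle\big\rangle\!\big\rangle\le-2\alpha\mathcal D_\varphi+2\alpha\varphi(c)/\gamma+\alpha\delta(\mathcal Q+\mathcal Z_t).\tag{6}$$
The $\mathcal D_\varphi$ terms in (5) and (6) cancel. Now use (3), $2\alpha\varphi(c)\le\frac12\|c-w\|^2$ and $\mu\le0.11$ to obtain
$$\mathbb E\mathcal Z_{t+1}\le(1+9\mu)\mathcal Z_t+\|c-\bar w_t\|^2/\gamma .$$
Take full expectations and iterate from $\mathcal Z_0=0$. The claim follows because $\mathcal Z_t\ge e^J\|z_t^K-\bar w_t\|^2$.

*Rounds.* For $j\ge0$, the anchor $a^k_{t,j}$ depends only on the $z_t^{k'}$ with $k'<k$. The point $y_t^k$ is queried only if $\xi_{t,0}=1$. Let $\pi(t)=\sum_{i<t}\xi_{i,0}$, and make the calls of step $t$ in sweep $k$ during round $k+\pi(t+1)$.

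By induction, $z_t^k$ is known after round $k+\pi(t)$. Indeed, the anchors are then known after round $k-1+\pi(t)$, which precedes the scheduled round. If $\xi_{t,0}=1$, the scheduled round is $k+\pi(t)+1$, so $y_t^k$ is also known in time. The total is $K+\pi(m)$ rounds, and $\mathbb E\pi(m)\le\alpha\ell m2^{-L}\le\sqrt{\Gamma/N}$.

*Calls.* An anchor of level $j$ changes once every $2^j$ sweeps, and gradients are reused in between. At each step, the first term of $g_t^k$ costs $K/2^L$ calls in total. Term $j$ costs at most $3bK/2^j$ calls and is present with probability $p_j$. The expected total is at most $(3L+4)mK/2^L$. ∎

## C Proof of Theorem 4.5

We may assume $\epsilon\le1/T$, since this changes $\Lambda$ by at most a constant factor.

In Algorithm 1, $z_t^K$ depends only on the randomness of steps before $t$. Window endpoints are therefore stopping times. At the start of each window, the remaining $f_t,\zeta_t$ are independent of the accepted past. Moreover,
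$$v_{t+1}=v_t-\alpha\nabla f_t(v_t)+\zeta_t+e_t,$$
where $e_t=\alpha(\nabla f_t(v_t)-g^K_{t-t_0})$ is determined without $\zeta_t$. Put
$$\eta=\min\{R,\ \epsilon r/(9T\sqrt d)\},$$
and call a center *good* if $F(c)-\inf F\le3\Delta/\epsilon$.

**Step 1: one window.** We claim that, given the accepted past and a good center, all accepted steps of the window have $\|e_t\|\le3\eta$, except with probability $\epsilon/(3T)$. Index time from the start of the window.

The proof of Lemma 3.1 applies to the $4\ell$-smooth function $H=F+\Psi_c$, which has $H(c)=F(c)$ and $H\ge\inf F$. It gives $\alpha\sum_{t<m}\mathbb E\|\nabla H(\bar w_t)\|^2\le10\Delta/\epsilon$. Separating drift from noise, for $t\le m$,
$$\mathbb E\|\bar w_t-c\|^2\le20\alpha T\Delta/\epsilon+2T\nu\le4T\Delta/(\ell\epsilon).$$

Let $k=\lceil\log_{3/2}(6T/\epsilon)\rceil$ and $t_*=\min\{m,kn_c\}$. By (2) and the definitions of $R$ and $n_c$,
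$$\mu t_*\le\alpha\delta_ct_*+2\rho R\alpha m+\alpha^2s^2m=O(\Lambda^2).$$
Lemma 4.4 and Markov's inequality give
$$\Pr\Big[\max_{t\le t_*}\|z_t^K-\bar w_t\|>\eta\Big]\le\frac{4T^3\Delta}{\gamma\ell\epsilon\eta^2}\,e^{9\mu t_*-J}.$$
Here $1/\gamma=O(T)$ and $\Delta/(\ell R^2)\le32^2N^2/\Gamma=O(T)$, so the prefactor is $e^{O(\Lambda)}$. Our choice of $J$ makes the probability at most $\epsilon/(6T)$.

Up to its first exit from the ball of radius $2R$, the process $\bar w$ is plain SGD. If $t_*<m$, Lemma 3.4 shows that it exits by time $t_*$, except with probability $\epsilon/(6T)$.

Outside these two failure events, the window ends by time $t_*$, because $\eta\le R$. At each accepted step, $\|z_t^K-c\|\le R$. Hence $\|\bar w_t-c\|\le2R$ and $\nabla\Psi_c(\bar w_t)=0$. It follows that
$$e_t=(z^K_{t+1}-\bar w_{t+1})-(z^K_t-\bar w_t)+\alpha\big(\nabla f_t(z_t^K)-\nabla f_t(\bar w_t)\big),$$
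which has norm at most $3\eta$.

**Step 2: absorbing the errors.** Condition on the accepted past, $f_t$ and $e_t$. The law of $\zeta_t+e_t$ is within $\sqrt d\|e_t\|/r$ of $\mathcal N(0,r^2I/d)$ in total variation. By maximal coupling, construct $\zeta_t'$ with the latter conditional law, equal to $\zeta_t+e_t$ except with that probability. Doing this for each $t$ in turn produces i.i.d. pairs $(f_t,\zeta_t')$. They drive an exact copy $w'$ of (1).

If $v\ne w'$, consider the first step at which $\zeta'_t\ne\zeta_t+e_t$. The center of its window is an iterate of $w'$. One of three events has occurred:

- That center is not good. By Lemma 3.1, this has probability at most $\epsilon/3$.
- The center is good and $\|e_t\|>3\eta$. By Step 1, applied to at most $T$ windows, this has probability at most $\epsilon/3$.
- The coupling failed although $\|e_t\|\le3\eta$. This has probability at most $3T\eta\sqrt d/r\le\epsilon/3$.

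Thus $\Pr[v\ne w']\le\epsilon$.

**Step 3: cost.** When $v=w'$, the algorithm's windows are those of $w'$. Otherwise there are at most $T$ of them. By Lemma 3.3, their expected number is $O(N)+\epsilon T=O(N)$. The cost bound for a window depends only on its own fresh coins $\xi_{t,j}$. By Wald's identity, the expected totals are $O(N)$ times the costs in Lemma 4.4, with $L+1=O(\Lambda)$. Finally, a round with $q$ calls can be split into $\lceil q/P\rceil$ rounds with at most $P$ calls each. ∎

## D Proof of Theorem 5.1

Symbols introduced in this section are local to it.

**Lemma D.1.** *Let $O_1,\dots,O_Q$ be independent Haar orthogonal matrices of size $D=5Q^2q$. Fix a unit vector $e_1$, and put $e_{i+1}=O_ie_i$. In each of $Q-1$ rounds, an algorithm obtains at most $q$ products $O_ix$ or $O_i^\top x$ for each $i$. Any unit vector $\hat e$ that it outputs satisfies $\mathbb E\langle\hat e,e_{Q+1}\rangle^2\le1/4$.*

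*Proof.* Fix the algorithm's seed. Let $V_i^j$ be the span of the queries to $O_i$ and the answers from $O_i^\top$ in the first $j$ rounds. Its dimension is at most $Qq$, and the transcript determines $O_i$ on it. Given the transcript, the matrices remain independent, and each is uniform among the orthogonal extensions of its known part. This follows by induction over the queries from the invariance of Haar measure.

Set $V_{Q+1}^Q=\mathrm{span}(\hat e)$. Let $\Pi_j$ project onto $V_j^{j-1}$, and put $\beta_j=\mathbb E\|\Pi_je_j\|^2$, so that $\beta_1=0$. Condition on the first $j-1$ rounds and on every $O_i$ with $i\ne j$. This fixes $e_j$, $O_j\Pi_je_j$ and $\Pi_{j+1}$.

The remaining part of $e_{j+1}$ is $O_j(I-\Pi_j)e_j$. It is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $D-Qq$. Therefore $\beta_{j+1}\le\beta_j+Qq/(D-Qq)$. Summing gives $\beta_{Q+1}\le1/4$. ∎

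**The loss.** The rescaling $F(w)=(\ell^3/\rho^2)\bar F(\rho w/\ell)$ lets us assume $\ell=\rho=1$. Then $\Gamma=\alpha T$ and $N_0^4=B\Gamma^3$. We choose large absolute constants in the order $C_1,A,C_2,C$. The hypotheses force $T\ge C$. Put
$$\omega=A\sqrt{\Gamma/N_0},\qquad h=\frac{\alpha}{32\omega^2},\qquad Q=\Big\lfloor\frac\Gamma{64\omega}\Big\rfloor,\qquad S=\frac{C_1}{\omega^2},\qquad g=\frac{S}{32\omega^2}.$$
Then $A\le\omega\le\sqrt\Gamma$, $Q=\Omega(\sqrt{\Gamma N_0})$ and $2e^{-(Q-1)/\omega}\le T^{-4}$. The last inequality uses $N_0\ge C\log T$.

Let $U=1/\cosh$, and define
$$\mathcal G(x)=\frac{U(x-h)-U(x)}{4hU(x)}-\omega^2\,\frac{U(x+1/\omega)-2U(x)+U(x-1/\omega)}{U(x)} .$$
The ratio $U(x+u)/U(x)=(\cosh u+\sinh u\tanh x)^{-1}$ is a smooth function of $(u,\tanh x)\in[-1,1]^2$. Hence $\mathcal G$ and its first three derivatives are bounded by absolute constants, and
$$\mathcal G(x)=\tfrac14\tanh x+1-2\tanh^2x+O(\omega^{-2}).$$
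In particular, $\mathcal G(x)\le0$ for $|x|\ge2$.

The parameter is $w=(\theta,y_1,\dots,y_{4Q})$, with $\theta\in\mathbb R$, $y_i\in\mathbb R^D$ and $D=10PQ^2$. Its dimension is at most $PT^3$. Let $O_{2Q},\dots,O_{3Q-1}$ be independent Haar matrices, and let all other $O_i$ be the identity. Fix a unit vector $e_1$, and put $e_{i+1}=O_ie_i$. With $y_0=y_{4Q+1}=0$, define
$$(\mathsf Ly)_i=2y_i-O_{i-1}y_{i-1}-O_i^\top y_{i+1},\qquad \Theta(\theta,y)=\frac{\sum_i\mathcal G\big(\frac{i-Q}\omega-\theta\big)\|y_i\|^2}{1+\|y\|^2}.$$
Fix a smooth, compactly supported $\vartheta$ with $\vartheta(u)=u$ on $[-2,2]$. The loss is
$$F(\theta,y)=-g^2\Gamma\,\vartheta\Big(\frac\theta{g\Gamma}\Big)+\frac1{16}\langle y,\mathsf Ly\rangle-\frac{S^2}{16\omega^2}\,\Theta\Big(\frac\theta S,\frac yS\Big).$$

Let $a=T^{-C_2}$, and define the reference pulse by
$$x_{t,i}=(i-Q)/\omega-ht,\qquad u_{t,i}=U(x_{t,i}),\qquad \bar y_{t,i}=a\,u_{t,i}\,e_i .$$
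Start at $\theta_0=0$, with $y_{0,i}=\bar y_{0,i}$ for $i\le2Q$ and $y_{0,i}=0$ otherwise. This point does not depend on the hidden matrices.

**Checking C2.1.** The function $\Theta$ is a quadratic form in $y/\sqrt{1+\|y\|^2}$ with smooth bounded coefficients. It and its first three derivatives are therefore bounded independently of the dimension. Also $0\preceq\mathsf L\preceq4I$. Consequently,
$$\|\nabla^2F\|\le\tfrac12+O(\Gamma^{-1}+\omega^{-2})\le1,\qquad \|\nabla^3F\|=O\Big(\frac1{g\Gamma^2}+\frac1{\omega^2S}\Big)=O(1/C_1)\le1 .$$
We have $g^2\Gamma=C_1^2B/(32^2A^8)$, $S^2/\omega^2=O(g^2\Gamma)$ and $B\ge T^{-3}$. Thus $F(w_0)-\inf F=O(g^2\Gamma+Qa^2)\le B$.

**The linearized dynamics.** Along $\theta=\alpha gt=Sht$, the linearization of the update at $y=0$ is
$$(\mathcal A_ty)_i=y_i-\tfrac\alpha8(\mathsf Ly)_i+\tfrac\alpha{8\omega^2}\mathcal G(x_{t,i})\,y_i .$$
Let $A_t$ be the scalar tridiagonal matrix obtained by replacing each $O_i$ by $1$. Its entries are nonnegative. By the definition of $\mathcal G$, we have $A_tu_t\le u_{t+1}$, with equality except at the two end sites. The pulse center $Q+\omega ht$ stays in $[Q,3Q+2]$, so the deficit at those sites is at most $T^{-4}$. In the norm $|y|=\max_i\|y_i\|$, this gives
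$$|\mathcal A_t\bar y_t-\bar y_{t+1}|\le aT^{-4},\qquad |y_0-\bar y_0|\le aT^{-4},\tag{7}$$
where $y_t$ now denotes the block vector at time $t$.

Since $\mathcal G$ is bounded and is nonpositive outside $[-2,2]$, we have $A_t\mathbf 1\le\mathbf 1+O(\alpha/\omega^2)u_{t+1}$. By induction,
$$A_{t-1}\cdots A_{t'}\mathbf 1\le\mathbf 1+O(\Gamma/\omega^2)\,u_t .$$
The matrices $A_t$ dominate the operators $\mathcal A_t$ block by block. Every consecutive product of the $\mathcal A_t$ thus has norm at most $T$ with respect to $|\cdot|$.

**The true dynamics.** Take $C\ge2C_2$, so that $r\le a^2$. With probability at least $0.99$, $\sum_t\|\zeta_t\|\le100Ta^2$. Assume this event. Below, $\lesssim$ hides a fixed power of $T$ that does not depend on $C_2$. The quantities $Q,\omega,1/S,1/g,1/\alpha$ are all $\lesssim1$.

Suppose that $|y_{t'}|\le2a$ for all $t'\le t$. The derivative of the last term of $F$ in $\theta$ is then $\lesssim a^2$ in absolute value. Inductively, $|\theta_{t'}-\alpha gt'|\lesssim a^2$, and the argument of $\vartheta$ stays in $[-2,2]$. Taylor expansion gives $|y_{t'+1}-\mathcal A_{t'}y_{t'}|\lesssim a^2$. By (7) and the bound on products,
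$$|y_{t+1}-\bar y_{t+1}|\le T(T+1)aT^{-4}+T^{O(1)}a^2\le a/10$$
for large $C_2$. In particular $|y_{t+1}|\le2a$, which closes the induction.

At time $T$, the pulse center is within $2$ of $3Q$, so $u_{T,3Q}\ge0.9$. The direction of $y_{T,3Q}$ therefore has squared inner product at least $0.9$ with $e_{3Q}$. An algorithm with total variation error at most $1/2$ yields a unit vector $\hat e$ with
$$\mathbb E\langle\hat e,e_{3Q}\rangle^2\ge0.49\cdot0.9>1/4 .$$
A call to $F$ can be simulated with two products per hidden matrix. Lemma D.1 with $q=2P$ shows that the algorithm uses at least $Q=\Omega(\sqrt{\Gamma N_0})$ rounds.

**The term $T/P$.** Work in dimension one, keep only the first term of $F$, and put $\iota=\alpha g$. Add
$$a\iota\sum_{t<T}\varepsilon_t\,\chi(\theta/\iota-t),$$
where the $\varepsilon_t$ are independent random signs. The function $\chi$ is smooth, is supported in $(-\frac12,\frac12)$, and has $\chi'=1$ on $[-\frac14,\frac14]$. Since $1/\iota\lesssim1$, Condition C2.1 holds for large $C_2$.

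On the same noise event, $|\theta_t-t\iota|\le\iota/4$ for all $t$. The increment $\theta_{t+1}-\theta_t-\iota=-\alpha a\varepsilon_t+\zeta_t$ then has the sign of $-\varepsilon_t$. So the algorithm's output reveals all $T$ signs with probability at least $0.49$. A call reveals at most one sign, and with at most $T-2$ calls the success probability is at most $1/4$. At least $(T-1)/P$ rounds are therefore needed. Taking the larger of the two bounds proves the theorem. ∎

**The case $r=0$ in Remark 5.3.** Take $F=\frac1{16}\langle y,\mathsf Ly\rangle$ with $T+1$ blocks and all $T$ links Haar distributed. Start at $(e_1,0,\dots,0)$. The last block of the $T$-th iterate is $(\alpha/8)^Te_{T+1}$. By Lemma D.1, producing it exactly with probability $1/2$ takes $T$ rounds.
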